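\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\newtheorem{assu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}

\title{The Value of Latent Distances in Recommender Systems:\\ Minimax Rates and Line Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood recommenders first estimate user--user and item--item distances and then turn them into predictions. We study how well any method can perform the second step. An $n\times m$ matrix, $n\ge m$, with rank at most $k$ and entries in $[-1,1]$ is observed in standard Gaussian noise at uniformly random cells, $N$ of them on average. All squared row and column distances are supplied with error $\tau$, independently of the ratings. When $\tau$ bounds the root mean square error, the minimax mean squared error is of order $\min\{1,\ kn/N,\ k^2/N+\sqrt k\,\tau\}$ for all values of the parameters. When $\tau$ bounds every error, the risk is governed by the largest number $M_k(\mu)$ of unit vectors in $\R^k$ with pairwise inner products in $[-\mu,\mu]$. For every $\mu\le1/2$, up to constants, it is at most $\tau/\mu+k^6M_k(\mu)/N$, and it is at least $\min\{\tau/\mu,\ M_k(\mu)/N\}$ provided that $n\ge M_k(\mu)$ and $\tau/\mu\le1/\log(4k)$. We also determine this risk explicitly within a factor $O(\sqrt{\log 2k})$ for all parameters. In particular, unless the ratings alone suffice, an error of order $\tau$ requires a number of ratings exponential in $k$, and $e^k/\tau$ ratings are enough.
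\end{abstract}

\section{Introduction}

A recommender system predicts the missing entries of a matrix of ratings. Factorization methods do this by fitting a low-rank matrix. For an $n\times m$ matrix of rank $k$ with $n\ge m$ and $N$ noisy ratings, their benchmark is a mean squared error of order $kn/N$ \cite{KLT}. Neighborhood methods instead estimate distances between users and between items, and average the ratings of nearby pairs \cite{LSSY,BCSY,SPD}.

Zhang and Qiu \cite{ZQ} connect the two approaches. They note that the distances between singular value decomposition scores equal the distances between the rows, or the columns, of the true matrix. Their Radial Neighborhood Estimator (RNE) estimates both families of distances and uses them as the two arguments of a kernel smoother. Its analysis has two steps: an accuracy statement for the squared distances (their Theorem~1), and a passage from accurate distances to consistent predictions (their Theorems~2 and~3).

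This leaves open what the second step can deliver. Exact distances describe the users and the items only up to separate rigid motions, and the ratings must supply the alignment. Approximate distances leave more undetermined. The usual lower bounds for matrix completion say nothing here, since their alternatives need not have similar distances. It is also unclear whether the exponential dependence of smoothing on the latent dimension is a defect of the method or a feature of the problem.

We answer these questions for bounded low-rank matrices with uniform sampling and Gaussian noise, giving the estimator a table of squared distances with error $\tau$ that is fixed before the ratings are drawn. There are three contributions. First, when $\tau$ is a root mean square error, we find the minimax risk up to absolute constants:
\[
\min\{1,\ kn/N,\ k^2/N+\sqrt k\,\tau\}.
\]
The lower bound uses matrices that satisfy the conditions of \cite{ZQ} on singular values and singular vectors. Second, when $\tau$ bounds every error, the factor $\sqrt k$ can be traded for more ratings. We prove upper and lower bounds in which the price of replacing $\sqrt k$ by $1/\mu$ is the maximal number of lines in $\R^k$ with coherence $\mu$. The two prices differ by a factor $k^6$ when there are at least that many users and $\tau/\mu\le1/\log(4k)$. Third, we make this trade-off explicit, within a factor $O(\sqrt{\log 2k})$ in the risk. Unless the ratings alone suffice, no method attains error $O(\tau)$ without exponentially many ratings in $k$.

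Section~\ref{sec:method} gives the model, the estimator, the hard matrices and the related methods. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Ratings and latent factors}

Let $\bZ=(z_{u,i})$ be the $n\times m$ matrix of true scores, with rows $\bZ_{(u)}$ and columns $\bZ_i$. After transposing if necessary, $n\ge m$. The ratings are $a_{u,i}=z_{u,i}+\epsilon_{u,i}$, and $a_{u,i}$ is observed when $\delta_{u,i}=1$. The following assumptions hold throughout.

\begin{assu}\label{as1}
The $\delta_{u,i}$ are Bernoulli with known parameter $\pi\in(0,1]$, the $\epsilon_{u,i}$ are standard normal, and all these variables are independent. We write $N=mn\pi$.
\end{assu}

\begin{assu}\label{as2}
For a known $1\le k\le m$, the matrix $\bZ$ lies in $\cZ=\{\bZ\in[-1,1]^{n\times m}:\operatorname{rank}\bZ\le k\}$.
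\end{assu}

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\Pi_U$ for the orthogonal projection onto a subspace $U$.

We call $\bZ\in\cZ$ \emph{regular} if $\bZ=\lambda\mathbf P\mathbf Q^\T$, where $\mathbf P$ and $\mathbf Q$ have $k$ orthonormal columns, $\lambda\ge c$, $\|\mathbf P\|_{\max}\le C/\sqrt n$ and $\|\mathbf Q\|_{\max}\le C/\sqrt m$. Regular matrices satisfy Assumptions~3 and~4 of \cite{ZQ}. Our upper bounds do not need regularity.

\subsection{Distance tables}

By Proposition~1 of \cite{ZQ}, the squared latent distances are
\[
d_{u,v}^2=m^{-1}\|\bZ_{(u)}-\bZ_{(v)}\|_2^2,\qquad d_{i,j}^2=n^{-1}\|\bZ_i-\bZ_j\|_2^2 .
\]
Collect them in an $n\times n$ matrix $\bD^{\rm r}(\bZ)$ and an $m\times m$ matrix $\bD^{\rm c}(\bZ)$. A \emph{table} is any pair $\bD=(\bD^{\rm r},\bD^{\rm c})$ of real matrices of these sizes. The matrices for which the table has root mean square error at most $\tau$, or uniform error at most $\tau$, form the sets
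\begin{align*}
\cZ_2(\bD,\tau)&=\{\bZ\in\cZ:\ \|\bD^{\rm r}-\bD^{\rm r}(\bZ)\|_F\le n\tau,\ \ \|\bD^{\rm c}-\bD^{\rm c}(\bZ)\|_F\le m\tau\},\\
\cZ_\infty(\bD,\tau)&=\{\bZ\in\cZ:\ \|\bD^{\rm r}-\bD^{\rm r}(\bZ)\|_{\max}\le \tau,\ \ \|\bD^{\rm c}-\bD^{\rm c}(\bZ)\|_{\max}\le \tau\}.
\end{align*}
For $p\in\{2,\infty\}$ the minimax risk is
\[
R_p(\tau)=\sup_{\bD}\ \inf_{\widehat\bZ}\ \sup_{\bZ\in\cZ_p(\bD,\tau)}\ \frac1{mn}\E\|\widehat\bZ-\bZ\|_F^2 .
\]
The outer supremum is over tables with $\cZ_p(\bD,\tau)\neq\emptyset$, and the estimator may use $\bD$, $\tau$ and all observed ratings. Thus $R_p(\tau)$ is the best guarantee that follows from the accuracy of the table. Clearly $R_\infty\le R_2$.

\subsection{Subspace lists and estimation}

We use the table only to produce finite lists $\mathcal U$ and $\mathcal V$ of subspaces of $\R^n$ and $\R^m$. Given the lists, assign each cell to $I_1$ or $I_2$ by an independent fair coin. Let $\bY$ have entries $2\pi^{-1}\delta_{u,i}a_{u,i}$ on $I_1$ and zero on $I_2$. For each $(U,V)\in\mathcal U\times\mathcal V$, form a candidate by clipping the entries of $\Pi_U\bY\Pi_V$ to $[-1,1]$. On $I_2$, let $\widehat\bZ$ equal the candidate with the smallest residual sum of squares over the observed cells of $I_2$. Exchange the roles of $I_1$ and $I_2$ to define $\widehat\bZ$ on $I_1$.

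\begin{prop}\label{prop:list}
If all subspaces in $\mathcal U$ and $\mathcal V$ have dimension at most $3k$, then for every $\bZ\in\cZ$,
\[
\E\|\widehat\bZ-\bZ\|_F^2\le C\Big\{\min_{U\in\mathcal U}\|\bZ-\Pi_U\bZ\|_F^2+\min_{V\in\mathcal V}\|\bZ-\bZ\Pi_V\|_F^2+\frac{k^2+\log(|\mathcal U||\mathcal V|)}{\pi}\Big\}.
\]
\end{prop}

\subsection{Block matrices with similar distances}\label{sec:block}

A toy example shows the ambiguity that we exploit. The matrices
\[
\begin{pmatrix}1&1\\1&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&-1\\1&1\end{pmatrix}
\]
have the same user distance and the same item distance, but they disagree about who likes the second item.

More generally, let $\rho>0$ and let $\bX$ be a $G\times k$ matrix with rows of unit length, where $G\le n$. Form $G$ groups of $\lfloor n/G\rfloor$ users and $k$ groups of $\lfloor m/k\rfloor$ items. They cover fractions $\theta_1,\theta_2\in[1/2,1]$ of the users and the items. Define $\bZ[\bX]$ by $z_{u,i}=\sqrt{\rho k}\,X_{a,b}$ when user $u$ is in group $a$ and item $i$ is in group $b$, and by zero elsewhere. If users $u,v$ are in groups $a,a'$ and items $i,j$ are in groups $b,b'$, then
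\begin{equation}\label{eq:gram}
m^{-1}\langle\bZ_{(u)},\bZ_{(v)}\rangle=\theta_2\rho\,(\bX\bX^\T)_{a,a'},\qquad
n^{-1}\langle\bZ_i,\bZ_j\rangle=\theta_1\rho\,\big(\tfrac kG\bX^\T\bX\big)_{b,b'} .
\end{equation}
The \emph{nominal table} is computed from \eqref{eq:gram} as if $\bX\bX^\T$ and $(k/G)\bX^\T\bX$ were identity matrices. It does not depend on $\bX$. Its error for a pair of users is at most $2\rho|(\bX\bX^\T-\bI)_{a,a'}|$. If the columns of $\bX$ have squared length $G/k$, its error for a pair of items is at most $2\rho|((k/G)\bX^\T\bX-\bI)_{b,b'}|$. In both cases, pairs involving an ungrouped index have no error.

\subsection{Related methods}

Several analyses of neighborhood methods pass through the accuracy of estimated distances. Examples are blind regression \cite{LSSY}, iterative collaborative filtering \cite{BCSY} and two-sided nearest neighbors \cite{SPD}, as well as RNE. In particular, \cite{BCSY} isolates a lemma that bounds the error of nearest neighbors for any sufficiently accurate distance estimate. These results concern particular averaging rules. Yu \cite{Yu} studies side information in the form of covariates on one side of a smooth matrix.

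Inductive matrix completion \cite{JD} assumes that subspaces containing the rows and columns are given. Inexact features are treated by Chiang, Hsieh and Dhillon \cite{CHD} and by Yang and Ma \cite{YM}, whose settings are the closest to ours. A distance table yields approximate features through classical scaling, whose stability is analyzed in \cite{AJP}. The upper bound in our Theorem~\ref{th:rms} is a routine combination of these ideas with a trace inequality of Powers--St{\o}rmer type \cite{PS}. To our knowledge, the matching lower bound and the connection with line packings are new.

Alon and Klartag \cite{AK} determine how many bits are needed to store all squared distances up to an additive error. They count the tables, whereas we count the configurations that fit one table. Our count uses a maximal-volume basis, as in \cite{AwK}, and landmark points, as in \cite{dST}, chosen by the $\varepsilon$-net theorem \cite{HW,BEHW}.

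The existence of orthogonal matrices with entries of order $k^{-1/2}$ is studied in \cite{JM}. We need many such matrices. We obtain them from \v{S}id\'ak's inequality \cite{Sid} and from Olevskii's device of mixing one large function with many bounded ones \cite{Ole}; see \cite{Gram} for a recent use of that device.

\section{Theoretical results}\label{sec:theory}

For $\mu>0$, a family of unit vectors has \emph{coherence at most $\mu$} if all its pairwise inner products lie in $[-\mu,\mu]$. For $\mu\le1/2$, let $M_k(\mu)$ be the largest size of such a family in $\R^k$. The vectors are at mutual distance at least one, so $k\le M_k(\mu)\le3^k$.

We begin with three lemmas. A typical orthogonal matrix has largest entry of order $\sqrt{(\log k)/k}$, which would cost a logarithm in the lower bound. Lemma~\ref{lem:flat} shows that the matrices without this logarithm still fill a large part of the orthogonal group $O(k)$. Lemma~\ref{lem:list} is the main step. It shows that a uniformly accurate table confines the column space of $\bZ$, approximately, to a list whose length depends on neither $n$ nor $\tau$. The reason is that if two admissible configurations nearly agree on a set of landmark users, then the displacements of the users between the two configurations are nearly orthogonal to one another. Few of the displacements can therefore be long. Lemma~\ref{lem:code} is a converse: every family of nearly orthogonal vectors gives a hard problem.

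\begin{lem}\label{lem:flat}
There is an absolute constant $K\ge1$ with the following property. For every $k$ there is $\bF\in O(k)$ with $\|\bF\|_{\max}\le K/\sqrt k$ such that
\[
\mathcal F=\{\bO\in O(k):\ \|\bO\|_{\max}\le K/\sqrt k,\ \ \|\bO\bF\|_{\max}\le K/\sqrt k\}
\]
has Haar probability at least $e^{-Kk^2}$.
\end{lem}

\begin{lem}\label{lem:list}
Let $\tau>0$ and $0<\mu\le1/2$. For every table $\bD$ there is a list $\mathcal U$ of subspaces of $\R^n$ of dimension at most $2k+1$, with $\log|\mathcal U|\le Ck^6M_k(\mu)$, such that
\[
\min_{U\in\mathcal U}\|\bZ-\Pi_U\bZ\|_F^2\le 21\,mn\,\tau/\mu\qquad\text{for all }\bZ\in\cZ_\infty(\bD,\tau).
\]
The same holds for $\bZ^\T$ with subspaces of $\R^m$.
\end{lem}

\begin{lem}\label{lem:code}
Suppose that $G\le n$ unit vectors in $\R^k$ have coherence at most $\mu$, and that their coordinates are bounded in absolute value by $\sqrt{\kappa/k}$. Then $R_\infty(\tau)\ge c\min\{1/\kappa,\ G/N,\ \tau/\mu\}$.
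\end{lem}

We now state the minimax results. For $x>0$, write
\[
\psi(x)=\min\Big\{1,\ \frac{kn}N,\ \frac{k^2}N+x\tau\Big\}.
\]
The three terms correspond to predicting zero, ignoring the table, and using the table with its error amplified by $x$. Theorem~\ref{th:rms} shows that the amplification is exactly of order $\sqrt k$ for root mean square accuracy. Theorem~\ref{th:pack} relates uniform accuracy to $M_k(\mu)$, and Theorem~\ref{th:explicit} gives explicit rates.

\begin{theo}\label{th:rms}
Under Assumptions~\ref{as1} and~\ref{as2}, for all $\tau\ge0$,
\[
c\,\psi(\sqrt k)\le R_2(\tau)\le C\,\psi(\sqrt k).
\]
The lower bound remains valid if $\bZ$ is known to be regular and the item distances are exact.
\end{theo}

\begin{theo}\label{th:pack}
Under Assumptions~\ref{as1} and~\ref{as2}, for all $\tau>0$ and $0<\mu\le1/2$,
\[
c\min\Big\{\frac\tau\mu,\ \frac{\min\{M_k(\mu),n\}}N,\ \frac1{\log(4k)}\Big\}\ \le\ R_\infty(\tau)\ \le\ C\Big\{\frac\tau\mu+\frac{k^6M_k(\mu)}N\Big\}.
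\]
\end{theo}

\begin{theo}\label{th:explicit}
Under Assumptions~\ref{as1} and~\ref{as2}, let $\tau>0$ and $t=\max\{1,\ k/\log(3k+N\tau)\}$. Then
\begin{equation}\label{eq:explicit}
c\,\psi(\sqrt t)\le R_\infty(\tau)\le C\,\psi\big(\sqrt{t\log(2t)}\big).
\end{equation}
If moreover $N\tau\le\min\{k^a,\ n/\sqrt k\}$ for some $a\ge1$, then $(c/a)\,\psi(\sqrt k)\le R_\infty(\tau)\le C\,\psi(\sqrt k)$.
\end{theo}

These theorems limit possible improvements of \cite{ZQ} in three ways.

First, with exact distances, uniform consistency in mean square over regular matrices is possible if and only if $k^2=o(mn\pi)$. The condition $k\ll\min(m,n)$ of \cite{ZQ} is therefore not enough, even when rows overlap heavily. For example, take $m=n$, $k=\lfloor n^{9/10}\rfloor$ and $\pi=n^{-1/3}$. Two users share $n^{1/3}$ items on average, yet no estimator is uniformly consistent, even with the true distances in hand.

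Second, a table with root mean square error $\tau$ can improve the order of the usual rate $kn/N$ only if $\tau=o(\sqrt k/(m\pi))$ or $kn/N\to\infty$. Theorem~1 of \cite{ZQ} states the accuracy $(mn)^{-1/2}\pi^{-1}$ for each pair. We do not rely on that statement. Even if it is granted in root mean square, it gives no gain in order over ordinary matrix completion when $k$ is bounded and $m$ is comparable to $n$.

Third, a uniformly accurate table lets a smoother find neighbors within squared distance $O(\tau)$, whatever the rank. One may therefore hope for a risk of at most $B\tau$ with $B$ constant. Suppose that $B\tau<c\min\{1,kn/N\}$, so that the table is needed. By \eqref{eq:explicit}, $R_\infty(\tau)\le B\tau$ then forces
\[
3k+N\tau\ge\exp(ck/B^2).
\]
An exponential dependence on the latent dimension is thus unavoidable for every method with such a guarantee. Conversely, $N\ge e^k/\tau$ gives $R_\infty(\tau)\le C\tau$, so the power of $1/\tau$ need not grow with $k$.

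\section{Discussion}\label{sec:disc}

We have bounded the value of user and item distances for any method of prediction. The rate is sharp for root mean square accuracy. For uniform accuracy it is sharp when $\log(N\tau)\ge ck$, and in the range of the last part of Theorem~\ref{th:explicit} with $a$ fixed. Elsewhere a factor of at most $O(\sqrt{\log 2k})$ remains. This factor reflects the gap between random packings and Alon's upper bound \cite{Alon} for $M_k(\mu)$, and better bounds on $M_k(\mu)$ can be inserted directly into Theorem~\ref{th:pack}.

There are several limitations. The upper bounds require a table that does not depend on the ratings used for prediction, as is the case when distances come from an independent sample. Our estimators are not claimed to be computationally efficient, and we have not optimized the power $k^6$. Finally, the matrices behind Theorem~\ref{th:rms} are regular, while the lower bounds in Theorems~\ref{th:pack} and~\ref{th:explicit} are proved over the whole class $\cZ$.

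\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:list}}

We first record a standard bound for least squares over a finite set. Fix a set $I$ of cells, and let $\|\cdot\|_I$ be the Euclidean norm on $I$. Let $\mathcal C$ be a fixed finite set of matrices with entries in $[-1,1]$, and let $\widehat\bB\in\mathcal C$ minimize
\[
S(\bB)=\sum_{(u,i)\in I}\delta_{u,i}\{(a_{u,i}-B_{u,i})^2-\epsilon_{u,i}^2\}.
\]
This is the same as minimizing the residual sum of squares. With $h=B_{u,i}-z_{u,i}$, an observed cell contributes $h^2-2h\epsilon_{u,i}$. Since $h^2\le4$ and $1-e^{-x/8}\ge x/11$ on $[0,4]$,
\[
\E e^{-S(\bB)/4}=\prod_{I}\{1-\pi(1-e^{-h^2/8})\}\le\exp(-\pi\|\bB-\bZ\|_I^2/11).
\]
Jensen's inequality now gives
\[
\E\Big\{\frac\pi{22}\|\widehat\bB-\bZ\|_I^2-\frac14S(\widehat\bB)\Big\}\le\log\sum_{\bB\in\mathcal C}\exp(-\pi\|\bB-\bZ\|_I^2/22).
\]
Also $\E S(\widehat\bB)\le\min_{\bB}\E S(\bB)=\pi\min_{\bB}\|\bB-\bZ\|_I^2$. Hence
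\begin{equation}\label{eq:ls}
\E\|\widehat\bB-\bZ\|_I^2\le6\min_{\bB\in\mathcal C}\|\bB-\bZ\|_I^2+\frac{22}\pi\log\sum_{\bB\in\mathcal C}\exp(-\pi\|\bB-\bZ\|_I^2/22).
\end{equation}

The entries of $\bY$ are independent, with means $z_{u,i}$ and variances at most $4/\pi$. The map $\bY\mapsto\Pi_U\bY\Pi_V$ is an orthogonal projection of rank at most $9k^2$, and clipping does not increase the error. The candidate $\bB_{U,V}$ therefore satisfies
\[
\E\|\bB_{U,V}-\bZ\|_F^2\le\|\bZ-\Pi_U\bZ\|_F^2+\|\bZ-\bZ\Pi_V\|_F^2+36k^2/\pi .
\]
Condition on the coins and on the data in $I_1$, and apply \eqref{eq:ls} with $I=I_2$, bounding its sum by $|\mathcal U||\mathcal V|$. Taking expectations bounds the error on $I_2$. The error on $I_1$ is bounded in the same way. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

\emph{Step 1: mixing.} We claim that if $w_1,\dots,w_k>0$ and $\sum_aw_a^2\le Bk$, then some $\bT\in O(k)$ satisfies
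\begin{equation}\label{eq:mix}
\sum_a|T_{a',a}|\,w_a\le7\sqrt B\qquad\text{for all }a'.
\end{equation}
We may take $B=1$. Call $a$ heavy if $w_a>2$, and light otherwise. At least $3k/4$ indices are light. For each heavy $a$, choose an integer $s\ge1$ with $w_a^2/4\le2^s<w_a^2/2$, and group $a$ with $2^s-1$ light indices. Fewer than $k/2$ light indices are needed, so the groups can be disjoint.

On such a group, let the columns of $\bT$ be the discrete Haar wavelet basis, with the constant vector in column $a$. Each row has the entry $2^{-s/2}$ in column $a$, and its other nonzero entries have moduli $2^{-1/2},\dots,2^{-s/2}$. Its weighted sum is at most $2+2(1+\sqrt2)<7$. Let $\bT$ be the identity on the remaining indices. This proves \eqref{eq:mix}.

\emph{Step 2: a large set of nearly flat matrices.} Let $\bH\in O(k)$ be the discrete cosine matrix, so that $\|\bH\|_{\max}\le\sqrt{2/k}$. Let $\Phi$ consist of its columns $h_1,\dots,h_k$ and the standard basis $e_1,\dots,e_k$. Generate the rows of a Haar matrix $\bO$ in the order $o_k,\dots,o_1$. Given the earlier rows, $o_j$ is distributed as $g/\|g\|_2$, where $g$ is standard Gaussian in their $j$-dimensional orthogonal complement. The projection $\Pi_j$ onto this complement equals $\sum_{l\le j}o_lo_l^\T$.

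Put $t_j^2=2\log(4k/j)$. \v{S}id\'ak's inequality says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus, conditionally on the earlier rows,
\[
\mathbb P\big(|\langle g,\phi\rangle|\le t_j\|\Pi_j\phi\|_2\text{ for all }\phi\in\Phi\big)\ge\{1-j/(4k)\}^{2k}\ge2^{-j}.
\]
The Chernoff bound gives $\mathbb P(\|g\|_2^2\le j/64)\le(e/64)^{j/2}\le2^{-j-1}$. Hence, with conditional probability at least $2^{-j-1}\ge4^{-j}$,
\begin{equation}\label{eq:row}
\langle o_j,\phi\rangle^2\le64\,t_j^2\|\Pi_j\phi\|_2^2/j\qquad\text{for all }\phi\in\Phi .
\end{equation}
The event that \eqref{eq:row} holds for every $j$ has probability at least $4^{-k^2}$.

\emph{Step 3: flattening both sides.} For a unit vector $\phi$, define
\[
\omega(\phi)^2=\sum_{l=1}^k(k/l)^{1/2}\langle o_l,\phi\rangle^2\in[1,\sqrt k].
\]
Then $\|\Pi_j\phi\|_2^2\le(j/k)^{1/2}\omega(\phi)^2$, and $\omega^2$ sums to at most $2k$ over any orthonormal basis. Put
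\[
v_j=8t_j(k/j)^{1/4},\qquad w_b=\lceil\omega(e_b)\rceil,\qquad w_b'=\lceil\omega(h_b)\rceil .
\]
Each of the vectors $v,w,w'$ has squared length at most $Ck$. The pair $(w,w')$ takes at most $k^{2k}$ values. So for one fixed pair, on a set of Haar probability at least $4^{-k^2}k^{-2k}$, we have
\[
|O_{j,b}|\le v_jw_b/\sqrt k,\qquad|(\bO\bH)_{j,b}|\le v_jw_b'/\sqrt k\qquad\text{for all }j,b.
\]
Also $|H_{b,b'}|\le\sqrt2\,w_bw_{b'}'/\sqrt k$. Let $\bT_0,\bT_1,\bT_2$ be the matrices of Step~1 for $v,w,w'$. Put $\bF=\bT_1\bH\bT_2^\T$ and $\bO'=\bT_0\bO\bT_1^\T$, so that $\bO'\bF=\bT_0\bO\bH\bT_2^\T$. By \eqref{eq:mix}, the entries of $\bF$, $\bO'$ and $\bO'\bF$ are at most $C/\sqrt k$ in absolute value on the above set. The map $\bO\mapsto\bO'$ preserves Haar measure, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:list}}

The proof does not use $n\ge m$, so it suffices to treat the users. Write $M=M_k(\mu)$. We may assume that $\cZ_\infty(\bD,\tau)$ contains a matrix $\bZ^0$, which we fix.

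\emph{Step 1: bounded coordinates.} Write each $\bZ\in\cZ_\infty(\bD,\tau)$ as
\begin{equation}\label{eq:factor}
\bZ=\mathbf 1\bZ_{(1)}+\sqrt{3\tau m}\;\bX\mathbf J,
\end{equation}
where $\mathbf J$ is $k\times m$ with orthonormal rows and $\bX$ has rows $x_u\in\R^k$. Then $\langle x_u,x_v\rangle=(d_{u,1}^2+d_{v,1}^2-d_{u,v}^2)/(6\tau)$. Let $x_u^0$ be the vectors for $\bZ^0$. The squared distances of $\bZ$ and $\bZ^0$ differ by at most $2\tau$, so
\[
E_{u,v}=\langle x_u,x_v\rangle-\langle x_u^0,x_v^0\rangle\in[-1,1].
\]

Among the vectors $x_u^0$, choose a basis $(x_b^0)_{b\in\mathcal B}$ of their span with maximal volume. By Cramer's rule, $x_u^0=\sum_{b\in\mathcal B}\alpha_{u,b}x_b^0$ with $|\alpha_{u,b}|\le1$. These coefficients do not depend on $\bZ$. Define
\[
w_u=x_u-\sum_{b\in\mathcal B}\alpha_{u,b}x_b,\qquad f_{u,b}=E_{u,b}-\frac12\sum_{b'\in\mathcal B}\alpha_{u,b'}E_{b',b}\quad(b\in\mathcal B).
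\]
Since $w_u$ vanishes for $\bZ^0$, expanding the inner product gives
\begin{equation}\label{eq:w}
\langle w_u,w_v\rangle=E_{u,v}-\sum_b\alpha_{u,b}E_{b,v}-\sum_b\alpha_{v,b}E_{u,b}+\sum_{b,b'}\alpha_{u,b}\alpha_{v,b'}E_{b,b'} .
\end{equation}
In particular, $\|w_u\|_2\le k+1\le 2k$. The vector $\xi_u=(w_u,f_u,\alpha_u)$ has at most $3k$ coordinates, all in $[-2k,2k]$. On such triples define the symmetric bilinear form
\[
[(w,f,\alpha),(w',f',\alpha')]=\langle w,w'\rangle+\langle\alpha,f'\rangle+\langle f,\alpha'\rangle .
\]
Equation \eqref{eq:w} says that $[\xi_u,\xi_v]=E_{u,v}$. Therefore
\begin{equation}\label{eq:form}
|[\xi_u,\xi_v]|\le1\qquad\text{for all }u,v.
\end{equation}

Let $\bW$ be the matrix with rows $w_u$. Call a family of matrices in $\cZ_\infty(\bD,\tau)$ \emph{separated} if any two members satisfy $\|\bW-\bW'\|_F^2>7n/\mu$. We bound the size $L$ of a finite separated family.

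\emph{Step 2: landmarks.} Put $\gamma=1/(32k^2M)$. A set $\mathcal T$ of users is \emph{good} for $\bZ$ if, for every vector $\zeta$,
\[
\max_{s\in\mathcal T}|[\zeta,\xi_s]|\le2\quad\Longrightarrow\quad\#\{v:|[\zeta,\xi_v]|>2\}\le\gamma n .
\]
We use the $\varepsilon$-net theorem \cite{HW,BEHW}. For a set system of VC dimension $d$ and $\varepsilon\le1/2$, it states that $\lceil Cd\varepsilon^{-1}\log(1/\varepsilon)\rceil$ independent points meet every set of measure greater than $\varepsilon$, with probability at least $1/2$. Apply it to half-spaces, with $d\le3k+1$, $\varepsilon=\gamma/2$ and the empirical measure of $\xi_1,\dots,\xi_n$. The set $\{\xi:|[\zeta,\xi]|>2\}$ is a union of two half-spaces, so the random sample is good for any given $\bZ$ with probability at least $1/2$. By averaging, one set $\mathcal T$ is good for at least $L/2$ members of the family. Since $M\le3^k$, its size satisfies
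\[
|\mathcal T|\le Ck^3M\log(32k^2M)\le Ck^4M .
\]

Suppose that $L/2>(24k^3)^{3k|\mathcal T|}$. Cut $[-2k,2k]$ into $24k^3$ intervals of length $1/(6k^2)$. By the pigeonhole principle, there are two members $\bZ,\bZ'$ for which $\mathcal T$ is good and $\|\xi_s-\xi_s'\|_{\max}\le1/(6k^2)$ for all $s\in\mathcal T$. For every user $u$ and every $s\in\mathcal T$, \eqref{eq:form} gives
\[
|[\xi_u',\xi_s]|\le|[\xi_u',\xi_s']|+3k\cdot2k\cdot\frac1{6k^2}\le2,
\]
and likewise $|[\xi_u,\xi_s']|\le2$. By goodness, for each $u$, all but at most $2\gamma n$ users $v$ satisfy both $|[\xi_u',\xi_v]|\le2$ and $|[\xi_u,\xi_v']|\le2$.

\emph{Step 3: long displacements form a line packing.} Put $\Delta_u=w_u-w_u'$. The $\alpha$-component of $\xi_u-\xi_u'$ is zero. Hence, for each $u$ and all but at most $2\gamma n$ users $v$,
\begin{equation}\label{eq:delta}
|\langle\Delta_u,\Delta_v\rangle|=|[\xi_u-\xi_u',\ \xi_v-\xi_v']|\le1+2+2+1=6 .
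\end{equation}
Let $\mathcal S=\{u:\|\Delta_u\|_2^2>6/\mu\}$. Repeatedly select a remaining $u\in\mathcal S$ and delete every $v$ with $|\langle\Delta_u,\Delta_v\rangle|>6$. This deletes $u$ itself, and by \eqref{eq:delta} it deletes at most $2\gamma n$ users. The selected vectors $\Delta_u/\|\Delta_u\|_2$ have coherence at most $\mu$, so there are at most $M$ selections. Thus $|\mathcal S|\le2\gamma nM=n/(16k^2)$. Since $\|\Delta_u\|_2\le4k$ for every $u$,
\[
\|\bW-\bW'\|_F^2\le6n/\mu+16k^2|\mathcal S|\le7n/\mu .
\]
This contradicts separation. We conclude that $\log L\le\log2+3k|\mathcal T|\log(24k^3)\le Ck^6M$.

\emph{Step 4: the list.} Take a maximal separated family. For each member $\bZ'$, put into $\mathcal U$ the span of $\mathbf 1$, the columns of $(\alpha_{u,b})$ and the columns of $\bW'$. Every $\bZ\in\cZ_\infty(\bD,\tau)$ satisfies $\|\bW-\bW'\|_F^2\le7n/\mu$ for some member. The columns of $\bX-\bW$ lie in the column space of $(\alpha_{u,b})$. So for the corresponding $U$, \eqref{eq:factor} gives
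\[
\|\bZ-\Pi_U\bZ\|_F^2\le3\tau m\|\bW-\bW'\|_F^2\le21\,mn\,\tau/\mu ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

The Kullback--Leibler divergence between the laws of the data under $\bZ$ and $\bZ'$ is $\pi\|\bZ-\bZ'\|_F^2/2$. We use Assouad's argument in the following form. Let $\bB_1,\dots,\bB_J$ have disjoint supports and $\|\bB_l\|_F^2=\theta_1\theta_2\rho mn/J$. Let $\bZ=\sum_ls_l\bB_l$ with independent uniform signs $s_l$. Then every estimator satisfies
\begin{equation}\label{eq:assouad}
\frac1{mn}\E\|\widehat\bZ-\bZ\|_F^2\ge\frac\rho{16}\qquad\text{if }\rho\le\frac J{4N}.
\end{equation}
Indeed, changing one sign gives divergence at most $2N\rho/J\le1/2$, and hence total variation at most $1/2$. So $s_l\langle\widehat\bZ,\bB_l\rangle\le0$ with probability at least $1/4$. On that event the squared error on the support of $\bB_l$ is at least $\|\bB_l\|_F^2$. Summing over $l$ and using $\theta_1\theta_2\ge1/4$ proves \eqref{eq:assouad}.

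Now let $y_1,\dots,y_G$ be the given vectors. Let $\bX$ have rows $s_ay_a$, and take $\bZ[\bX]$ from Section~\ref{sec:block} with
\[
\rho=\min\{1/\kappa,\ G/(4N),\ \tau/(2\mu)\}.
\]
All these matrices lie in $\cZ$. The nominal user distances have error at most $2\rho\mu\le\tau$. The matrix $\bX^\T\bX$ does not depend on the signs, so the table can report the exact item distances. Apply \eqref{eq:assouad} with $J=G$. \qed

\subsection{Proof of Theorem~\ref{th:rms}}

\emph{Upper bound.} The zero estimator has risk at most one.

For the familiar term $kn/N$, let $\mathcal C$ be a maximal $r$-separated subset of $\cZ$ in Frobenius norm, where $r^2=kn/\pi$. By \cite[Lemma~3.1]{CP}, the matrices of rank at most $q$ and Frobenius norm one have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(n+m+1)q}$. Use this with $q=2k$, together with a grid for the norm. It follows that at most $(Cj)^{Ckn}$ elements of $\mathcal C$ lie within distance $jr$ of $\bZ$, for each integer $j\ge1$. With $I$ the set of all cells, the sum in \eqref{eq:ls} is then at most
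\[
\sum_{j\ge1}\big\{(Cj)^Ce^{-(j-1)^2/22}\big\}^{kn}\le e^{Ckn}.
\]
Thus least squares over $\mathcal C$ has risk at most $Ckn/N$.

For the third term, fix $\bZ^0\in\cZ_2(\bD,\tau)$. Let $U$ be spanned by $\mathbf 1$ and the columns of $\bZ^0$, and put $\Pi=\bI-\Pi_U$. For any $\bZ\in\cZ_2(\bD,\tau)$,
\[
\Pi\{\bD^{\rm r}(\bZ)-\bD^{\rm r}(\bZ^0)\}\Pi=-2m^{-1}\Pi\bZ\bZ^\T\Pi .
\]
The left side has Frobenius norm at most $2n\tau$, and the right side has rank at most $k$. Therefore
\[
\|\Pi\bZ\|_F^2=\operatorname{tr}(\Pi\bZ\bZ^\T\Pi)\le\sqrt k\,\|\Pi\bZ\bZ^\T\Pi\|_F\le\sqrt k\,mn\tau .
\]
Construct $V$ in the same way from the rows of $\bZ^0$. Proposition~\ref{prop:list}, with lists of length one, gives risk at most $C(\sqrt k\,\tau+k^2/N)$.

\emph{Lower bound.} Let $\nu$ be Haar measure conditioned on the set $\mathcal F$ of Lemma~\ref{lem:flat}. We first show that, for an absolute $s\in(0,1/3)$,
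\begin{equation}\label{eq:ball}
\nu\{\bO:\|\bO-\bB\|_F\le s\sqrt k\}\le2^{-k^2}\qquad\text{for every }k\times k\text{ matrix }\bB .
\end{equation}
This is clear for $k=1$. Let $k\ge2$, and generate the rows of a Haar matrix in the order $o_k,\dots,o_1$. Each of the first $\lfloor k/2\rfloor\ge k/3$ rows is conditionally uniform on a unit sphere of dimension at least $k/2$. It lies within $3s$ of a given point with conditional probability at most $(3s)^{k/2}$, because surface area is monotone under inclusion of convex bodies. If $\|\bO-\bB\|_F\le s\sqrt k$, then at most $k/9$ rows are farther than $3s$ from the corresponding rows of $\bB$. So at least $2k/9$ of the first $\lfloor k/2\rfloor$ rows are within $3s$. The left side of \eqref{eq:ball} is therefore at most $e^{Kk^2}2^k(3s)^{k^2/9}$, which proves \eqref{eq:ball} for small $s$.

Let $1\le L\le n/k$ be an integer and put $G=Lk$. Stack independent matrices $\bO_1,\dots,\bO_L$ with law $\nu$ into a $G\times k$ matrix $\bX$. Consider $\bZ[\bX]$ with
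\[
\rho\le\min\{K^{-2},\ Lk^2/(4N)\}.
\]
Then $\bZ[\bX]\in\cZ$. Since $\bX^\T\bX=L\bI$, the nominal item distances are exact. Since $\|\bX\bX^\T-\bI\|_F^2=L(L-1)k$, the nominal user distances have root mean square error at most $2\rho/\sqrt k$, and they are exact when $L=1$.

Averaging an estimator $\widehat\bZ$ over each block of cells and dividing by $\sqrt{\rho k}$ gives estimators $\widehat\bO_l$ with
\begin{equation}\label{eq:loss}
\frac1{mn}\|\widehat\bZ-\bZ[\bX]\|_F^2\ge\frac{\rho}{4Lk}\sum_{l=1}^L\|\widehat\bO_l-\bO_l\|_F^2 .
\end{equation}
Only the ratings of the users attached to $\bO_l$ carry information about it. Given $\bO_l$, their divergence from pure noise is at most $N\rho/(2L)\le k^2/8$. This also bounds the mutual information between $\bO_l$ and the data.

Let $p_l$ be the probability that $\|\widehat\bO_l-\bO_l\|_F\le s\sqrt k$. By \eqref{eq:ball}, this probability would be at most $2^{-k^2}$ if the data were independent of $\bO_l$. For $k\ge2$, Fano's inequality gives $p_l\le(k^2/8+\log2)/(k^2\log2)<3/4$. For $k=1$, Pinsker's inequality gives $p_l\le1/2+1/4$. By \eqref{eq:loss}, the Bayes risk is at least $s^2\rho/16$.

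We make two choices:
\[
L=1,\quad\rho=\min\Big\{\frac1{K^2},\frac{k^2}{4N}\Big\};\qquad\qquad
L=\Big\lfloor\frac nk\Big\rfloor,\quad\rho=\min\Big\{\frac1{K^2},\frac{kn}{8N},\frac{\sqrt k\,\tau}2\Big\}.
\]
The first choice has an exact table, so it also shows that
\begin{equation}\label{eq:exact}
R_\infty(\tau)\ge c\min\{1,k^2/N\}\qquad\text{for all }\tau\ge0 .
\end{equation}
The larger of the two values of $\rho$ is at least $c\,\psi(\sqrt k)$, which proves the lower bound.

It remains to check regularity for the choice with the larger $\rho$. Form $\mathbf P$ by repeating the rows of $\sqrt{k/(\theta_1n)}\,\bX\bF$ over the user groups. Form $\mathbf Q$ by repeating the rows of $\sqrt{k/(\theta_2m)}\,\bF$ over the item groups. Pad both with zero rows. Their columns are orthonormal, and their entries are bounded by $K\sqrt{2/n}$ and $K\sqrt{2/m}$. Moreover $\bZ[\bX]=\lambda\mathbf P\mathbf Q^\T$, where
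\[
\lambda^2=\theta_1\theta_2\,\rho\,mn/k\ge\tfrac14\min\{mn/(kK^2),\ k/(4\pi)\}\ge c .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:pack}}

The upper bound follows by inserting the two lists of Lemma~\ref{lem:list} into Proposition~\ref{prop:list}.

For the lower bound, apply a Haar orthogonal matrix to $M_k(\mu)$ unit vectors with coherence at most $\mu$. A coordinate of a uniform unit vector exceeds $x$ in absolute value with probability at most $2e^{-kx^2/2}$. So each rotated vector has all its coordinates bounded by $\sqrt{2\log(4k)/k}$ with probability at least $1/2$. For some rotation this holds for at least half of the vectors. Keep $G=\min\{n,\lceil M_k(\mu)/2\rceil\}$ of them, and apply Lemma~\ref{lem:code} with $\kappa=2\log(4k)$. \qed

\subsection{Proof of Theorem~\ref{th:explicit}}

Put $\ell=k/t=\min\{k,\log(3k+N\tau)\}$.

\emph{Lower bound in \eqref{eq:explicit}.} Take $G=\min\{n,\lceil k+N\tau\rceil\}$, so that $k\le G\le3k+N\tau$. Let $\bX$ be $G\times k$ with independent entries uniform on $\{\pm k^{-1/2}\}$. Each off-diagonal entry of $\bX\bX^\T$ or $(k/G)\bX^\T\bX$ is an average of at least $k$ independent signs, and in particular is bounded by one. By Hoeffding's inequality and a union bound, all these entries are bounded by $C_0/\sqrt t$ on an event of probability at least $127/128$, for an absolute $C_0$. Set
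\[
\rho=\min\{1,\ Gk/(4N),\ \tau\sqrt t/(2C_0)\}.
\]
On that event, $\bZ[\bX]$ belongs to $\cZ_\infty(\bD,\tau)$ for the nominal table $\bD$.

Clipping an estimator to $[-\sqrt\rho,\sqrt\rho]$ does not increase its loss on these matrices, and it makes the loss at most $4\rho$. By \eqref{eq:assouad} with $J=Gk$, the Bayes risk is at least $\rho/16$. The complement of the event contributes at most $\rho/32$, so $R_\infty(\tau)\ge\rho/32$. Finally, $Gk/N\ge\min\{kn/N,k\tau\}$ and $k\ge\sqrt t$. Together with \eqref{eq:exact}, this gives $R_\infty(\tau)\ge c\,\psi(\sqrt t)$.

\emph{Upper bound in \eqref{eq:explicit}.} Alon \cite{Alon} proved that an $M\times M$ matrix with unit diagonal and off-diagonal entries in $[-\mu,\mu]$, where $M^{-1/2}\le\mu<1/2$, has rank at least $c\log M/\{\mu^2\log(1/\mu)\}$. Apply this to Gram matrices when $\mu\ge k^{-1/2}$. For smaller $\mu$, use monotonicity in $\mu$, or $M_k(\mu)\le3^k$ if $k<16$. We obtain an absolute $C_1$ such that
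\begin{equation}\label{eq:alon}
\log\{k^6M_k(\mu)\}\le C_1\log(2k)+C_1k\mu^2\log(1/\mu)\qquad\text{for }0<\mu\le1/4 .
\end{equation}

Suppose first that $\ell\le2C_1\log(2k)$. Since $\log(2k)=\log(2t)+\log\ell$, this implies $\ell\le C\log(2t)$, that is, $k\le Ct\log(2t)$. The bound then follows from Theorem~\ref{th:rms}.

Otherwise, define $\mu$ by $\mu^{-2}=C_2t\log(2t)$. For a large absolute $C_2$, we have $\mu\le1/4$ and
\[
C_1k\mu^2\log(1/\mu)=\frac{C_1\ell\,\log\{C_2t\log(2t)\}}{2C_2\log(2t)}\le\frac\ell2 .
\]
By \eqref{eq:alon}, $k^6M_k(\mu)\le e^\ell\le3k+N\tau$. Theorem~\ref{th:pack} gives $R_\infty(\tau)\le C\{\tau\sqrt{t\log(2t)}+k/N\}$. The other two terms of $\psi$ come from Theorem~\ref{th:rms}.

\emph{The last assertion.} The upper bound follows from Theorem~\ref{th:rms}. For $k=1$ we have $\tau\le1/N$, and the lower bound follows from \eqref{eq:exact}.

For $k\ge2$ we use dual BCH codes. Let $q$ be the largest power of two not exceeding $k$, and let $J=\lceil2a+1\rceil$. Since $k\le q^2$, we have $q^J\ge k^{a+1/2}$. For each of the $q^J$ polynomials $f(x)=\sum_{j=1}^Jb_jx^{2j-1}$ over $\mathbb F_q$, take the unit vector
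\[
y_f=q^{-1/2}\big((-1)^{\operatorname{Tr}f(x)}\big)_{x\in\mathbb F_q},
\]
padded with zeros to length $k$. Here $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Weil's bound \cite[Theorem~5.38]{LN} states that $|\sum_x(-1)^{\operatorname{Tr}g(x)}|\le(\deg g-1)\sqrt q$ when $\deg g$ is odd. The difference of two distinct polynomials above has odd degree, so the family has coherence at most $2J/\sqrt q\le Ca/\sqrt k$.

Apply Lemma~\ref{lem:code} with $\kappa=2$ and $G=\min\{n,q^J\}\ge\sqrt k\,N\tau$. It gives $R_\infty(\tau)\ge c\min\{1,\sqrt k\,\tau/a\}$. Combining this with \eqref{eq:exact} completes the proof. \qed

\end{document}
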